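# MONOTONE OPERATORS THAT ARE NOT LIMITS OF SUMS OF SADDLE-OPERATORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X=R^n$, $n\ge2$, be identified with its dual. Suppose that $X=Y\oplus Z$, and that $K$ is a finite function on an open convex set, concave along $Y$ and convex along $Z$. Let $S(x)$ consist of the vectors whose restrictions to $Y$ and $Z$ are subgradients at $0$ of
$$y\mapsto -K(x+y)\qquad\text{and}\qquad z\mapsto K(x+z), \tag{1.1}$$
respectively. We call $S$ a *saddle-operator*. The decomposition need not be orthogonal, and it may be trivial, so that subdifferentials of convex functions are included.

Rockafellar [11] introduced these operators, also for extended-real-valued $K$, and proved that they are monotone. In [11, §4] he showed that not every maximal monotone operator arises in this way. His example, the normal cone mapping of a disk plus a rotation, is nevertheless a sum of two operators of his kind, belonging to different decompositions. It leaves open whether saddle-operators generate all monotone operators by addition and passage to the limit.

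We show that they do not, and we identify the smoothness at which the failure occurs. Near a point where its derivative has positive definite symmetric part, a $C^2$ operator is a sum of $n$ saddle-operators, and $n$ cannot be lowered. A $C^{1,\alpha}$ operator is, near such a point, a sum of $2n-1$ of them (Theorem 1).

Our main result, Theorem 2, says that nothing of this remains in $C^1$. For $n\ge3$ and every $\varepsilon>0$, there is a $C^\infty$ operator $T$, equal to the identity outside a ball, such that
$$|DT(x)-I|<\varepsilon,\qquad \forall x\in X, \tag{1.2}$$
and such that $T$ is not a limit on that ball of sums of saddle-operators. Neither the number of terms nor their decompositions are restricted. It follows that, for $n\ge3$, a typical $C^1$ perturbation of the identity is such a limit on no ball at all. It also follows that saddle-operators obey a linear inequality, the same for all decompositions, which some operator satisfying (1.2) violates.

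In the plane we prove two somewhat weaker statements (Theorem 3). In one, only the symmetric part of $DT-I$ is small. In the other, (1.2) holds but the number of terms is bounded in advance.

The closest earlier work on sums concerns Asplund's decomposition [1] of a monotone operator into a subdifferential and an acyclic part. Borwein and Wiersma [2] showed that the second part cannot always be taken skew and linear; see [7], [13] for recent developments involving saddle-operators. Krauss [6] represented every maximal monotone operator by a saddle-function, but on $X\times X$ instead of $X$. To our knowledge, sums over varying decompositions of $X$ itself have not been treated.

Theorem 2 is related to Ornstein's non-inequality [10], and its proof borrows two ideas. The use of iterated laminations comes from the approach to such results in [4], [5]. The idea of inserting an oscillation where some quantity is nearly maximal comes from Burago and Kleiner [3] and McMullen [8]. Those papers deal with fixed differential operators. Here the equations vary from term to term and may degenerate, and only the symmetric parts of the derivatives of the terms are controlled.

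**2. Sums of saddle-operators.** Matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}A^TB$ and the corresponding norm $|A|$. We write $a\otimes b=ab^T$, $E(a,b)=\langle Ea,b\rangle$, and
$$\operatorname{sym}A=(A+A^T)/2,\qquad e(S)=\operatorname{sym}DS.$$
Derivatives are taken in the sense of distributions, and $\Omega$ denotes an open ball.

Let $P,Q$ be the projections onto $Y,Z$ belonging to a decomposition, and put $J=Q-P$. Decompositions thus correspond to the elements of
$$\mathcal J=\{J\mid J^2=I\}.$$
A function $K$ as in §1 is locally Lipschitz [12, Theorem 35.1], and its operator is $S=J^T\nabla K$ almost everywhere. For $E=e(S)$, $y,y'\in Y$ and $z,z'\in Z$, we have
$$E(y,y')=-\partial_y\partial_{y'}K,\qquad E(z,z')=\partial_z\partial_{z'}K,\qquad E(y,z)=0. \tag{2.1}$$
Hence $E$ is a positive semidefinite matrix-valued measure, with trace $\operatorname{div}S$, and $J^TEJ=E$. Conversely, if $K$ is any $C^2$ function with $e(J^T\nabla K)$ positive semidefinite, then $J^T\nabla K$ is a saddle-operator by (2.1).

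The class of saddle-operators is preserved by positive multiples and by the substitutions $S\mapsto A^TS(x_0+A\,\cdot)$ with $A$ invertible.

**THEOREM 1.** *Let $T$ be a $C^1$ mapping from a neighborhood of $x_0\in R^n$ to $R^n$, with $e(T)(x_0)$ positive definite.*

(a) *If $T$ is $C^2$, it is a sum of $n$ saddle-operators near $x_0$.*

(b) *If $T$ is $C^{1,\alpha}$, $0<\alpha<1$, it is a sum of $2n-1$ saddle-operators near $x_0$.*

*Moreover, some strongly monotone polynomial operator on $R^n$ is on no ball a sum of fewer than $n$ saddle-operators.*

**PROOF.** After a substitution we may assume that $x_0=0$ and
$$T(x)=T(0)+x+Bx+F(x),\qquad F(0)=0,\quad DF(0)=0,$$
where $B$ is skew and in its block diagonal normal form. Then $J_1=\operatorname{diag}(1,-1,1,\dots)$ anticommutes with $B$, so $J_1B$ is symmetric.

It suffices to find symmetric $J_2,\dots,J_m\in\mathcal J$ and $C^2$ functions $K_k$ such that, near $0$,
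$$F=\sum_{k=1}^mJ_k\nabla K_k,\qquad |D^2K_k|\le1/m. \tag{2.2}$$
Indeed, add $x/m$ to every term, and $T(0)+Bx$ to the first. The $k$th term is still $J_k$ times a gradient, and its derivative now has positive semidefinite symmetric part.

For (a), complete $J_1$ to a basis $J_1,\dots,J_n$ of the diagonal matrices, all with diagonal entries $\pm1$. Define the $K_k$ by the invertible linear system
$$\sum_k(J_k)_{ii}K_k(x)=\int_0^{x_i}F_i(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_n)\,dt,\qquad 1\le i\le n.$$
These functions are $C^2$, and their Hessians vanish at $0$. This gives (2.2).

For (b), let $m=2n-1$ and $J_k=I-2w_k\otimes w_k$ for $k\ge2$, with $|w_k|=1$. We claim that the $w_k$ can be chosen so that $J_1\xi,\dots,J_m\xi$ span $X$ for every $\xi\ne0$. The pairs of unit vectors $(\xi,a)$ with $\langle J_1\xi,a\rangle=0$ form a set of dimension $2n-3$. For each pair, the equation
$$\langle\xi,a\rangle=2\langle w,\xi\rangle\langle w,a\rangle$$
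defines a subset of the sphere of dimension at most $n-2$. The unsuitable choices of $(w_2,\dots,w_m)$ therefore form a semialgebraic set of dimension at most
$$2n-3+(2n-2)(n-2)<(2n-2)(n-1),$$
which proves the claim.

With this choice, the constant coefficient system
$$\sum_kJ_k\nabla\operatorname{div}(J_kv)=f$$
is elliptic. By convolution with a fundamental solution and the Schauder estimates [9, Chapter 6], it has, for $f\in C^{1,\alpha}$ supported in $\{|x|\le2\}$, a $C^3$ solution whose third derivatives on the unit ball are bounded by a constant times $\|f\|_{C^{1,\alpha}}$. Take $f(x)=\chi(x)F(rx)/r$, where $\chi$ is a fixed cutoff equal to $1$ on the unit ball. Then $\|f\|_{C^{1,\alpha}}=O(r^\alpha)$. For small $r$, the functions $K_k(x)=r^2\operatorname{div}(J_kv)(x/r)$ satisfy (2.2) on $\{|x|<r\}$.

For the last assertion, consider the homogeneous polynomial mappings of odd degree $d$. They form a space of dimension $n\binom{n+d-1}{n-1}$, and all those near $|x|^{d-1}x$ are monotone. The ones of the form
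$$\sum_{k=1}^{n-1}B_k\nabla p_k, \tag{2.3}$$
with matrices $B_k$ and forms $p_k$ of degree $d+1$, depend polynomially on $(n-1)\big(n^2+\binom{n+d}{n-1}\big)$ parameters. For large $d$ they therefore form a null set. Choose a monotone $H$ outside this set. If $I+H$ were a sum of fewer than $n$ saddle-operators on a ball, we could mollify the identity and compare Taylor terms of degree $d$ at the center. This would put $H$ in the form (2.3). ∎

**3. The main theorem.** Let $\Sigma(\Omega)$ be the closure in $L^1_{\rm loc}(\Omega)$ of the finite sums of saddle-operators on $\Omega$. Let $\Sigma_m(\Omega)$ be the closure of the sums with at most $m$ terms. Pointwise limits are included, since a pointwise convergent sequence of monotone mappings on $\Omega$ is locally uniformly bounded.

**THEOREM 2.** *Let $n\ge3$, let $T_0:\Omega\to R^n$ be Lipschitz, and let $\varepsilon>0$. There is an $F\in C_c^\infty(\Omega;R^n)$ with $|DF|<\varepsilon$ everywhere such that $T_0+F\notin\Sigma(\Omega)$.*

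The proof rests on five lemmas, all valid for $n\ge2$. The first describes how a saddle-operator can oscillate. The second reduces the problem to one about finite trees. The remaining three show that certain quantities on these trees can be made constant.

Call a symmetric matrix $E$ *admissible for $J$* if it is positive semidefinite and $J^TEJ=E$. Let $V$ be the space of all bounded functions $\Lambda$ from $\mathcal J$ to the symmetric matrices. No continuity is required, and single matrices are regarded as constant functions. Write $\Lambda\ge0$ if $\langle\Lambda(J),E\rangle\ge0$ whenever $E$ is admissible for $J$. Define a seminorm by
$$\|\Lambda\|=\min\{c\ge0\mid cI\pm\Lambda\ge0\}.$$
If $S$ is a saddle-operator belonging to $J$, the measure $\langle\Lambda(J),e(S)\rangle$ is nonnegative for $\Lambda\ge0$. For general $\Lambda$, its absolute value is therefore at most $\|\Lambda\|\operatorname{div}S$.

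Put
$$s_J(\xi)=Q^T\xi\otimes Q^T\xi-P^T\xi\otimes P^T\xi. \tag{3.1}$$
For a unit vector $\xi$, let $V_\xi$ be the span of the functions $\Lambda\in V$ of the following two kinds:

(i) $\Lambda$ has bounded support, and $\langle\Lambda(J),s_J(\xi)\rangle=0$ for all $J$;

(ii) $\Lambda(J)\xi=0$ for all $J$.

**LEMMA 1.** *Let $\Lambda\in V_\xi$ and $\psi\in C_c^\infty(\Omega)$. Let $g$ be smooth, of period $1$ and mean $0$, and put $\psi_\lambda(x)=\psi(x)g(\lambda\langle\xi,x\rangle)$. There is a constant $c$ such that*
$$\Big|\int\psi_\lambda\,d\langle\Lambda(J),e(S)\rangle\Big|\le c\lambda^{-1}(\operatorname{div}S)(\operatorname{supp}\psi)$$
*for all $\lambda\ge1$, all $J\in\mathcal J$ and all saddle-operators $S$ on $\Omega$ belonging to $J$.*

**PROOF.** Write $E=e(S)$, $\xi_a=\langle\xi,a\rangle$, and
$$W=\int\psi_\lambda\,dE,\qquad r=\lambda^{-1}(\operatorname{div}S)(\operatorname{supp}\psi).$$
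Choose a periodic $g_2$ with $g_2''=g$, and let $\varphi=\lambda^{-2}\psi\,g_2(\lambda\langle\xi,\cdot\rangle)$. For unit vectors $a,b$,
$$\partial_a\partial_b\varphi=\xi_a\xi_b\psi_\lambda+O(1/\lambda), \tag{3.2}$$
with a uniform error supported in $\operatorname{supp}\psi$.

For kind (i), we may assume that $|P|,|Q|\le R$, and let the constants depend on $R$. Since $\xi_{P\xi}+\xi_{Q\xi}=1$, there is a unit vector $u\in Y\cup Z$ with $\xi_u\ge1/(2R)$. For $a,b$ both in $Y$ or both in $Z$, put
$$w(a,b)=\int\psi_\lambda\,d(\partial_a\partial_bK).$$
Apply the identity $\partial_u^2(\partial_a\partial_bK)=\partial_a\partial_b(\partial_u^2K)$ to $\varphi$. By (2.1) and (3.2),
$$\xi_u^2\,w(a,b)=\xi_a\xi_b\,w(u,u)+O(r|a||b|).$$
Now $W(a,b)=w(Qa,Qb)-w(Pa,Pb)$ for all $a,b\in X$. Hence $W$ is within $O(r)$ of a multiple of $s_J(\xi)$, as required.

For kind (ii), use the Saint-Venant identity, which holds for every symmetrized derivative:
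$$\partial_\xi^2E(a,b)+\partial_a\partial_bE(\xi,\xi)=\partial_\xi\partial_aE(\xi,b)+\partial_\xi\partial_bE(\xi,a).$$
Applied to $\varphi$, it gives $W(a,b)=O(r)$ for unit vectors $a,b\perp\xi$, uniformly in $J$. ∎

Let $\pi$ be either the identity on matrices or the mapping $\operatorname{sym}$; the second choice is needed only in §4. Let $\mathcal O$ be the open ball of radius $\varepsilon$ about $0$ in the range of $\pi$.

By a *tree* we mean a finite rooted binary tree with the following data. Each vertex $v$ has a label $A_v\in\mathcal O$, and the root has label $0$. Each vertex $v$ other than a leaf has two children $v',v''$, a weight $\theta\in(0,1)$ and a unit vector $\xi_v$, its *direction*. We require that, for some $b\in X$,
$$A_{v'}=A_v+(1-\theta)\pi(b\otimes\xi_v),\qquad A_{v''}=A_v-\theta\pi(b\otimes\xi_v). \tag{3.3}$$
A leaf labelled $A$ can be split in direction $\xi$ so that one child has any prescribed label of the form $A+\pi(a\otimes\xi)$ in $\mathcal O$. It is enough to take $\theta$ small.

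Put $C=\|\operatorname{div}T_0\|_\infty+n\varepsilon$. Let $\mathcal P$ be the set of linear functionals $U$ on $V$ such that $U(I)\le C$ and $U(\Lambda)\ge0$ for $\Lambda\ge0$. These satisfy $|U(\Lambda)|\le C\|\Lambda\|$, so $\mathcal P$ is compact under pointwise convergence.

A *marking* of a tree assigns to each vertex a $U_v\in\mathcal P$ in such a way that, for every non-leaf $v$ and either child $w$,
$$U_v=\theta U_{v'}+(1-\theta)U_{v''}, \tag{3.4}$$
$$U_w(\Lambda)=U_v(\Lambda)\quad\text{for }\Lambda\in V_{\xi_v}, \tag{3.5}$$
$$U_w(\Lambda)-U_v(\Lambda)=\langle\Lambda,A_w-A_v\rangle\quad\text{for constant }\Lambda. \tag{3.6}$$

**LEMMA 2.** *Suppose that $T_0+F\in\Sigma(\Omega)$ for every $F\in C_c^\infty(\Omega;R^n)$ such that $\pi(DF)$ takes its values in $\mathcal O$. Then every tree has a marking.*

**PROOF.** For each such $F$, choose sums $T^j=\sum_iS_{ij}$ converging to $T_0+F$, with $S_{ij}$ belonging to $J_{ij}$. The measures
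$$\sum_i\langle\Lambda(J_{ij}),e(S_{ij})\rangle$$
are bounded in absolute value by $\|\Lambda\|\operatorname{div}T^j$, and the nonnegative measures $\operatorname{div}T^j$ converge vaguely to $\operatorname{div}(T_0+F)\le C$. Taking vague limits along a fixed free ultrafilter, we obtain functions $u_F(\Lambda)$ bounded by $C\|\Lambda\|$. They are linear in $\Lambda$ and nonnegative for $\Lambda\ge0$, and
$$u_F(\Lambda)=\langle\Lambda,e(T_0)\rangle+\langle\Lambda,\pi(DF)\rangle\quad\text{for constant }\Lambda. \tag{3.7}$$
In particular, the mean of $u_F$ over a set of positive measure belongs to $\mathcal P$.

For $\Lambda\in V_\xi$, Lemma 1 gives
$$\sup_F\Big|\int\psi(x)g(\lambda\langle\xi,x\rangle)\,u_F(\Lambda)\,dx\Big|\to0\qquad(\lambda\to\infty). \tag{3.8}$$
Since the $u_F(\Lambda)$ are uniformly bounded, approximation in $L^1$ extends (3.8) to the case where $\psi$ is an indicator function and $g$ is a periodic step function of mean $0$. The same limit holds with $e(T_0)$ in place of $u_F(\Lambda)$, by the Riemann–Lebesgue lemma.

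Fix a tree, a finite set $V_0\subset V$ and $\eta>0$. We construct a mapping $F$ and open sets $D_v$ by performing the splittings one at a time. Start with $F=0$ and with $\Omega$ as the set at the root. At each stage, $\pi(DF)$ will equal $A_v$ on $D_v$ for every current leaf $v$.

To split $v$ as in (3.3), choose a relatively compact open $D\subset D_v$ of nearly full measure, and $\chi\in C_c^\infty(D_v)$ with $0\le\chi\le1$ and $\chi=1$ on $D$. Choose a smooth $h$ of period $1$ with $-\theta\le h'\le1-\theta$, such that $h'=1-\theta$ on an open interval $I'$ of length nearly $\theta$, and $h'=-\theta$ on an open interval $I''$ of length nearly $1-\theta$. Add to $F$ the term
$$\lambda^{-1}\chi(x)h(\lambda\langle\xi_v,x\rangle)\,b.$$
Let $D_{v'}$ and $D_{v''}$ be the parts of $D$ where $\lambda\langle\xi_v,x\rangle$ lies, modulo $1$, in $I'$ and $I''$. On these sets $\pi(DF)$ equals $A_{v'}$ and $A_{v''}$. Throughout $D_v$ it is within $O(1/\lambda)$ of the segment joining these two labels, so it lies in $\mathcal O$ for large $\lambda$.

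For large $\lambda$, the two new sets fill nearly the fractions $\theta$ and $1-\theta$ of $D_v$. Also, by (3.8), the means of $u_F(\Lambda)$ over them approach its mean over $D$ when $\Lambda\in V_{\xi_v}$. The same is true of $e(T_0)$. These estimates are uniform in $F$, so later changes in $F$ do not affect them. Each later change has compact support in a set that is either contained in $D_w$ or disjoint from it, for any $w$ already constructed. Thus the mean of $\pi(DF)$ over $D_w$ remains exactly $A_w$.

For the final $F$, let $U_v$ be the mean of $u_F$ over $D_v$. By these observations and (3.7), the choices can be made so that (3.4)–(3.6) hold to within $\eta$ for the relevant $\Lambda\in V_0$. Compactness of $\mathcal P$ now gives an exact marking. ∎

A tree $\sigma$ *occurs in* $\tau$ if a copy of $\sigma$, with all its data, is obtained by starting at a vertex of $\tau$ labelled $0$ and following some of the splittings below it. A *system* $\mathcal S$ assigns to every tree $\tau$ a nonempty closed set $\mathcal S(\tau)$ of markings, in such a way that restriction to any occurrence of $\sigma$ maps $\mathcal S(\tau)$ into $\mathcal S(\sigma)$.

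Under the hypothesis of Lemma 2, the collection of all markings is a system. By compactness and Zorn's lemma, every system contains a minimal one. Given a system and $\Lambda\in V$, define the finite number
$$\beta(\Lambda)=\sup_\tau\ \min_{U\in\mathcal S(\tau)}\ \max_{v\in\tau}U_v(\Lambda). \tag{3.9}$$

**LEMMA 3.** *Let $\delta\ge0$. Suppose that every tree $\tau$ can be prolonged to a tree $\tau'$ in which each leaf $v$ of $\tau$ has a descendant leaf $w$ with*
$$A_w=0,\qquad U_w(\Lambda)\ge U_v(\Lambda)-\delta,\quad\forall U\in\mathcal S(\tau').$$
*Then every tree $\sigma$ has a marking $U\in\mathcal S(\sigma)$ with*
$$\beta(\Lambda)-\delta/p\le U_v(\Lambda)\le\beta(\Lambda),\qquad\forall v\in\sigma,$$
*where $p>0$ depends only on $\sigma$.*

**PROOF.** Write $\beta=\beta(\Lambda)$. Given $\eta>0$, choose $\tau$ for which the minimum in (3.9) exceeds $\beta-\eta$. Form $\tau'$, and attach a copy of $\sigma$ at each of the leaves $w$. By (3.9), the resulting tree has a marking in $\mathcal S$ for which all the deficits $\beta-U_v(\Lambda)$ are nonnegative.

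The restriction of this marking to $\tau$ has a deficit less than $\eta$ at some vertex, hence at some leaf by (3.4). At the root of the corresponding copy of $\sigma$, the deficit is less than $\eta+\delta$. The deficits are nonnegative and satisfy (3.4). Throughout this copy they are therefore at most $(\eta+\delta)/p$, where $p$ is the least product of the weights $\theta$ or $1-\theta$ along a path from the root of $\sigma$. Let $\eta\to0$ and use the compactness of $\mathcal S(\sigma)$. ∎

For the next two lemmas, let $\pi$ be the identity and let $\mathcal S$ be a minimal system. Let $L_\xi$ be the set of $\Lambda\in V$ such that $U_w(\Lambda)=U_v(\Lambda)$ whenever $U$ is a marking in $\mathcal S$ and $w$ is a child of a vertex $v$ with direction $\xi$. This is a subspace containing $V_\xi$, and it is closed for the seminorm. Put $L=\bigcap_\xi L_\xi$.

**LEMMA 4.** *If the unit vectors $\xi_1,\dots,\xi_n$ form a basis of $X$, then $L_{\xi_1}\cap\dots\cap L_{\xi_n}=L$.*

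**PROOF.** Let $\Lambda$ belong to the intersection. The matrices $a\otimes\xi_i$ span all matrices. Hence any point of $\mathcal O$ can be joined to $0$ by finitely many steps of this form without leaving $\mathcal O$. Each step can be realized by a splitting, which does not change $U(\Lambda)$. Thus Lemma 3 applies with $\delta=0$.

The markings in $\mathcal S$ with $U_v(\Lambda)=\beta(\Lambda)$ at all vertices therefore form a system. By minimality this system is $\mathcal S$, so $\Lambda\in L$. ∎

**LEMMA 5.** *Let $J_0$ belong to a decomposition with $\dim Y\ge2$ or $\dim Z\ge2$. Then $J_0$ has a neighborhood in $\mathcal J$ such that every $\Lambda\in V$ vanishing outside it lies in $L$.*

**PROOF.** Write $s=s_{J_0}$. Taking $\xi$ in the ranges of $P^T$ and $Q^T$ in (3.1), we see that the values of $s$ span a space of dimension
$$n+\binom{\dim Y}{2}+\binom{\dim Z}{2}>n. \tag{3.10}$$
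Consequently, for each symmetric $E\ne0$ there is a basis of unit vectors $\xi_1,\dots,\xi_n$ such that $E,s(\xi_1),\dots,s(\xi_n)$ are linearly independent. Indeed, if the $\xi_i$ are chosen in succession, (3.10) shows that each has only to avoid a proper algebraic cone.

Applying this repeatedly, we obtain bases $\Xi_1,\dots,\Xi_r$ such that each family $s(\Xi_k)$ is independent and the spans of these families have intersection $\{0\}$. Let $\Pi_k(J)$ be the orthogonal projection of the symmetric matrices onto $s_J(\Xi_k)^\perp$. By independence, $\Pi_k$ is continuous near $J_0$. The operator $\Pi=\sum_k\Pi_k$ is invertible at $J_0$, so it has a bounded inverse on a neighborhood.

If $\Lambda$ vanishes outside this neighborhood, then
$$\Lambda=\sum_k\Pi_k\Pi^{-1}\Lambda.$$
The $k$th term is of kind (i) for every $\xi\in\Xi_k$. It lies in $L$ by Lemma 4. ∎

**PROOF OF THEOREM 2.** Suppose that the theorem fails. Take $\pi$ to be the identity. Lemma 2 then provides a system, and hence a minimal system. We shall show that $I\in L$. This contradicts (3.6), applied to a splitting of the root in which $b$ is a small nonzero multiple of the direction.

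Since $n\ge3$, Lemma 5 applies at every point of the closed set $\mathcal J$. By a finite covering argument, every $\Lambda$ of bounded support lies in $L$.

It remains to treat degenerating decompositions. Let $\nu=\nu(J)$ be the operator norm of $J$. Choose a unit vector $x$ with $|Jx|=\nu$, and put $u=u(J)=Jx/\nu$. If $E$ is admissible for $J$, then $E(u,u)=E(x,x)/\nu^2$. Since $|Eu|^2\le(\operatorname{tr}E)E(u,u)$, this gives
$$|Eu|\le(\operatorname{tr}E)/\nu. \tag{3.11}$$

Partition $\mathcal J$ into finitely many classes, on each of which $u(J)$ stays in a small spherical cap. For a given class $\mathcal N$, choose a basis $\Xi$ of unit vectors near the center of the cap, so that $\langle u(J),\xi\rangle\ge1/2$ for $J\in\mathcal N$ and $\xi\in\Xi$. Fix $\xi\in\Xi$, and for $J\in\mathcal N$ put
$$M=M(J)=I-\frac{u\otimes\xi}{\langle u,\xi\rangle}.$$
Then $M$ is bounded and $M^T\xi=0$. By (3.11),
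$$|\langle I-MM^T,E\rangle|\le c\,(\operatorname{tr}E)/\nu$$
for admissible $E$, with an absolute constant $c$. It follows that $1_{\mathcal N}I$ is within $c/R$, in the seminorm, of
$$1_{\mathcal N\cap\{\nu\le R\}}\,I+1_{\mathcal N\cap\{\nu>R\}}\,MM^T.$$
The first term lies in $L$, and the second is of kind (ii) for $\xi$. Letting $R\to\infty$, we get $1_{\mathcal N}I\in L_\xi$. This holds for all $\xi\in\Xi$, so $1_{\mathcal N}I\in L$ by Lemma 4. Summing over the classes gives $I\in L$. ∎

Let $C_b^1$ denote the Banach space of bounded mappings $X\to X$ with bounded continuous derivative. If $F\in C_b^1$ and $\sup|DF|<1$, then $I+F$ is strongly monotone and, being continuous, maximal monotone.

**COROLLARY 1.** *Let $n\ge3$. For all $F$ in a residual subset of $C_b^1$, there is no ball $\Omega$ with $I+F\in\Sigma(\Omega)$.*

**PROOF.** It suffices to consider balls with rational center and radius. For each of them, the set of $F$ with $I+F\in\Sigma(\Omega)$ is closed. It has empty interior by Theorem 2. ∎

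**COROLLARY 2.** *Let $n\ge3$ and $0<\varepsilon<1$. There are points $x_1,\dots,x_N\in\Omega$ and vectors $a_1,\dots,a_N$ such that*
$$\sum_i\langle a_i,x_i^*\rangle\ge0\qquad\text{whenever }x_i^*\in S(x_i),\ 1\le i\le N, \tag{3.12}$$
*for every saddle-operator $S$ on $\Omega$, whatever its decomposition, while (3.12) fails for some $C^\infty$ operator satisfying (1.2).*

**PROOF.** Take $T=I+F$ from Theorem 2, and a dense sequence $(x_i)$ in $\Omega$. For each $N$, the tuples of values at $x_1,\dots,x_N$ of finite sums of saddle-operators form a convex cone. Suppose that $(T(x_i))_{i\le N}$ lay in its closure for every $N$. Then selections of such sums would converge to $T$ on a dense set. Being monotone, they would converge locally uniformly to the continuous mapping $T$, contrary to Theorem 2. For some $N$, therefore, a linear functional separates this tuple from the cone. ∎

**4. Counterexamples in the plane.** Inequality (3.10) fails when $\dim Y=\dim Z=1$, so the plane needs additional arguments.

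**THEOREM 3.** *Let $n=2$, let $T_0:\Omega\to R^2$ be Lipschitz, and let $\varepsilon>0$.*

(a) *There is an $F\in C_c^\infty(\Omega;R^2)$ with $|e(F)|<\varepsilon$ such that $T_0+F\notin\Sigma(\Omega)$.*

(b) *For each $m$, there is an $F\in C_c^\infty(\Omega;R^2)$ with $|DF|<\varepsilon$ such that $T_0+F\notin\Sigma_m(\Omega)$.*

**PROOF.** Let $\Delta$ be the compact set of symmetric matrices of norm $1$ and nonpositive determinant. These are the matrices of norm $1$ of the form $\operatorname{sym}(y\otimes z)$. For $J\ne\pm I$, choose $y,z$ spanning $Y,Z$ so that $G=G(J)=\operatorname{sym}(y\otimes z)$ lies in $\Delta$. In any orthonormal frame $e_1,e_2$, an admissible $E$ satisfies
$$G_{11}E_{11}+2G_{12}E_{12}+G_{22}E_{22}=0. \tag{4.1}$$
We shall often specify an element $\Lambda$ of $V$ by the linear form $\langle\Lambda(J),E\rangle$.

Suppose that (a) fails. Take $\pi=\operatorname{sym}$, and use Lemma 2 to obtain a minimal system $\mathcal S$. Fix a frame, and for $0<d<1/2$ let
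$$\mathcal N_d=\{J\ne\pm I\mid |G_{12}|\le d\}.$$
Let $i=i(J)$ be an index for which $|G_{ii}|$ is largest, and let $k$ be the other index. On $\mathcal N_d$ we have $|G_{ii}|\ge1/2$. Define
$$\Phi_d=1_{\mathcal N_d}E_{ii},\qquad \Psi_d=1_{\mathcal N_d}E_{12},\qquad a=\varepsilon/4,\qquad\gamma=a^2/(16C).$$

We first show that
$$\beta(\Phi_d)\ge\gamma. \tag{4.2}$$
Let $\Theta\in V$ vanish on $\mathcal N_d\cup\{\pm I\}$ and equal $(G_{22}E_{22}-G_{11}E_{11})/(2G_{12})$ elsewhere. Up to elements of seminorm zero,
$$\Theta-(E_{12}-\Psi_d)\in V_{e_1},\qquad \Theta+(E_{12}-\Psi_d)\in V_{e_2}. \tag{4.3}$$
Indeed, both forms vanish on $\mathcal N_d$, and their restrictions to $\{\pm I\}$ are of kind (i). Elsewhere (4.1) reduces them to $G_{22}E_{22}/G_{12}$ and $-G_{11}E_{11}/G_{12}$, which are of kind (ii).

Take a tree with a long path whose labels alternate between $0$ and $a(e_1\otimes e_2+e_2\otimes e_1)$. Let the steps away from $0$ have direction $e_1$, and the steps back have direction $e_2$. Suppose that a marking has $|U_v(\Psi_d)|\le a/4$ all along the path. By (3.5), (3.6) and (4.3), $U_v(\Theta)$ then increases by at least $a/2$ at every step. This is impossible for a long enough path, because $|U_v(\Theta)|\le C\|\Theta\|$.

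Every marking of this tree thus has a vertex with $|U_v(\Psi_d)|>a/4$. For positive semidefinite $E$ and $t>0$ we have $2|E_{12}|\le tE_{ii}+t^{-1}\operatorname{tr}E$. With $t=4C/a$, this gives $U_v(\Phi_d)\ge\gamma$ at that vertex, proving (4.2).

Next, by (4.1), the forms $E_{ii}$ and $-G_{kk}E_{kk}/G_{ii}$ differ by at most $2d\operatorname{tr}E$ on $\mathcal N_d$. Hence $\Phi_d$ is within $2d$ of each of $V_{e_1}$ and $V_{e_2}$, and $U(\Phi_d)$ changes by at most $4Cd$ in a step with either direction. Any label $A$ can be brought to $0$ in two such steps, by way of $\operatorname{diag}(0,A_{22})$. Lemma 3 therefore applies with $\delta=8Cd$. Every tree $\sigma$ has a marking in $\mathcal S$ with $U_v(\Phi_d)\ge\gamma-8Cd/p$ at all vertices.

Since $\Phi_d$ increases with $d$, a cluster point of these markings as $d\to0$ satisfies
$$U_v(\Phi_d)\ge\gamma\qquad\text{for all }v\text{ and all }d. \tag{4.4}$$
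The markings with this property form a system. By minimality, (4.4) holds for every marking in $\mathcal S$, and it does so for every frame.

Choose more than $C/\gamma$ frames, no two with the same axes. A matrix diagonal in two of them is scalar, and so is not in $\Delta$. By compactness of $\Delta$, the corresponding sets $\mathcal N_d$ are disjoint for small $d$. The sum of the corresponding forms $\Phi_d$ is then at most $\operatorname{tr}E$. Now (4.4) gives $U_v(I)>C$, a contradiction. This proves (a).

Suppose that (b) fails for some $m$, and take $\pi$ to be the identity. For $\Gamma\in\Delta^m$, let $\rho_\Gamma(J)$ be the distance from $G(J)$ to the nearest entry of $\Gamma$, with $\rho_\Gamma(\pm I)=0$. Say that a marking is *carried by* $\Gamma$ if $U_v(\rho_\Gamma I)=0$ for all $v$. This condition is closed jointly in the marking and $\Gamma$.

In the proof of Lemma 2 we may now use sums of $m$ terms. The ultrafilter limits of their matrices $G(J_{ij})$, with arbitrary entries for trivial decompositions, give a $\Gamma$ such that $u_F(\rho_\Gamma I)=0$. Hence every tree has a marking carried by some $\Gamma$. Any finitely many trees occur in a single tree, as one sees by using splittings with $b=0$. By compactness of $\Delta^m$, one $\Gamma$ serves for all trees. Take a minimal system of markings carried by this $\Gamma$. As in Theorem 2, it suffices to prove that $I\in L$.

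Lemma 5 gives $1_{\{\pm I\}}I\in L$. Let $G_0=\operatorname{sym}(y\otimes z)$ be an entry of $\Gamma$, and let $\mathcal N$ consist of the $J$ for which $G(J)$ is in a small neighborhood of $G_0$. By (4.1), $|\langle G_0,E\rangle|\le\rho_\Gamma\operatorname{tr}E$ on $\mathcal N$. All our markings therefore annihilate
$$1_{\mathcal N}\operatorname{sym}(y\otimes z).$$
If $y$ and $z$ are parallel, positivity shows that this remains true with $z$ replaced by any vector. We may thus assume that $y,z$ are independent.

For $t\ne0$, put $w_\pm=y\pm tz$. The two functions $1_{\mathcal N}\,w_\pm\otimes w_\pm$ have the same values under all our markings. They are of kind (ii) for the directions perpendicular to $w_+$ and $w_-$, respectively, and these directions are independent. By Lemma 4, both functions lie in $L$. As $t$ varies, the matrices $w_+\otimes w_+$ span the symmetric matrices, so $1_{\mathcal N}I\in L$.

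Take disjoint sets $\mathcal N$ for the distinct entries of $\Gamma$. Outside these sets and $\{\pm I\}$, the function $\rho_\Gamma$ is bounded away from zero, so the remaining part of $I$ is annihilated by all our markings. Hence $I\in L$. ∎

By part (b) and the argument of Corollary 1, a typical $C^1$ perturbation of the identity in the plane is on no disk a finite sum of saddle-operators. Thus in every dimension $n\ge2$, Theorem 1(b) fails at $\alpha=0$, whatever number of terms is allowed. We have not determined whether Theorem 2 itself holds for $n=2$, nor the least number of terms in Theorem 1(b).
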